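# Defeasible Programs: Dynamic Logic with Normal Outcomes

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A defeasible modality says what holds in the most normal outcomes of an action, as judged by a well-founded partial order on worlds. We turn it into a program constructor and add it to propositional dynamic logic, where it can be iterated and nested freely. We prove that satisfiability in the resulting logic is EXPSPACE-complete, and EXPTIME-complete for every fixed bound on the nesting of the constructor. The same bounds hold for preferential entailment from finite knowledge bases with KLM-style conditionals. In contrast, adding either converse actions or the universal program makes satisfiability $\Sigma^1_2$-complete, already at nesting depth two.

## 1. INTRODUCTION AND MOTIVATION

In the preferential approach of Kraus, Lehmann and Magidor (KLM) [15], worlds are ordered by normality, and a conditional speaks about the most normal worlds satisfying its premise. Britz and Varzinczak [2] applied such an order to the *outcomes of an action*. Their defeasible necessity says that a formula holds in the most normal accessible worlds. They gave a tableau calculus for independent atomic modalities, with reasoning about actions as their main example.

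An agent seldom performs just one action, however. It follows a plan, built by sequencing, choice and iteration, and normality can be assessed at any level of that plan. We may assume that each step behaves normally, or ask for the most normal results of the whole plan, or do both. These readings differ, yet they constrain one another because they refer to the same order. It is natural to ask whether defeasible modalities can be closed under the operations on plans without losing decidability.

To make the question precise, we extend propositional dynamic logic (PDL) with a constructor $\mathsf N$. The program $\mathsf N\pi$ runs $\pi$ and keeps only its most normal outcomes. There is reason to expect trouble. The constructor is a form of program complement, since it removes the outcomes that are beaten by other outcomes, and PDL with complement is undecidable [12]. It also compares worlds that lie arbitrarily far apart, through a relation that must be transitive and well-founded.

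We show that the logic is nevertheless decidable, and that two familiar extensions, both harmless for PDL, take it far beyond decidability. Over well-founded partial orders and arbitrary accessibility relations, we obtain the following.

| Language | Satisfiability |
|---|---|
| PDL with $\mathsf N$, any fixed nesting depth | EXPTIME-complete |
| PDL with $\mathsf N$ | EXPSPACE-complete |
| PDL with $\mathsf N$ and converse or the universal program | $\Sigma^1_2$-complete, already at depth 2 |

The main step is a model construction. It replaces an arbitrary preference order by one that a finite automaton can follow on a tree.

The paper proceeds as follows. We recall the semantics (Section 2), introduce the constructor (Section 3) and illustrate it (Section 4). We then present the model construction (Section 5) and the complexity results (Section 6). Section 7 adds conditionals, and Section 8 adds converse and the universal program. We close with related work and open questions. The proofs are in the Appendix.

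## 2. DYNAMIC LOGIC AND PREFERENTIAL SEMANTICS

We assume familiarity with PDL [12]. Atoms are denoted by $p$ and actions by $a,b,\dots$ Our models are those of Britz and Varzinczak [2].

DEFINITION 1. *A preferential Kripke model is a tuple $\mathscr P=\langle W,R,V,\prec\rangle$, where $W$ is a non-empty set of worlds, $R$ gives a relation $R_a\subseteq W\times W$ for each action $a$, $V$ is a valuation, and $\prec$ is a well-founded strict partial order on $W$.*

We read $v\prec u$ as "$v$ is more normal than $u$", and write $v\preceq u$ if $v\prec u$ or $v=u$. For $X\subseteq W$, $\min X$ is the set of $\prec$-minimal elements of $X$. By well-foundedness, for every $u\in X$ there is $v\in\min X$ with $v\preceq u$.

## 3. PREFERENCE-BASED PROGRAMS

The formulae and programs of $\mathrm{PDL}^{\mathsf N}$ are given by

$$\alpha::=p\mid\neg\alpha\mid\alpha\wedge\alpha\mid\langle\pi\rangle\alpha,\qquad \pi::=a\mid\alpha?\mid\pi;\pi\mid\pi\cup\pi\mid\pi^*\mid\mathsf N\pi .$$

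As usual, $[\pi]\alpha$ abbreviates $\neg\langle\pi\rangle\neg\alpha$.

DEFINITION 2. *The PDL constructs have their standard meaning, and $R_{\mathsf N\pi}(w):=\min R_\pi(w)$.*

We call the members of $R_\pi(w)$ the *$\pi$-outcomes* of $w$. The defeasible necessity and distinct possibility of [2] are $[\mathsf Na]$ and $\langle\mathsf Na\rangle$.

The *depth* $dp(\pi)$ measures the nesting of $\mathsf N$. Actions and tests have depth 0, $dp(\mathsf N\pi)=dp(\pi)+1$, and the other constructors take the maximum. The depth of a formula is the greatest depth of a program occurring anywhere in it. Thus every formula of [2] has depth at most 1.

The order is absent from the syntax, but it can be constrained. Reserve two atoms $o_1,o_2$, let $\gamma$ range over their four literals, and put

$$\pi\rhd\rho\;:=\;\bigvee_\gamma\big([\pi]\neg\gamma\wedge[\mathsf N(\pi\cup\rho)]\gamma\big).$$

LEMMA 1. *If $\pi\rhd\rho$ holds at $w$, then for every $u\in R_\pi(w)$ there is $v\in R_\rho(w)$ with $v\prec u$. The converse holds if some $\gamma$ is false throughout $R_\pi(w)$ and true throughout $R_\rho(w)$.*

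PROOF. See Appendix A.1. □

For instance, $[a^*](\langle a\rangle\top\wedge(a\rhd\top?))$ requires an endless sequence of ever less normal worlds. It is satisfied on $\mathbb N$ with $o_1$ true at the even numbers. So the finite model property fails already at depth 1.

## 4. AN APPLICATION EXAMPLE

Let $a$ be the action of shipping a parcel and $b$ that of completing the order. From the initial world, $a$ takes the parcel to one of two depots ($u_1$ or $u_2$) or loses it ($u_3$). Loss is exceptional, so $u_1\prec u_3$ and $u_2\prec u_3$. From $u_i$, the action $b$ leads to $v_i$. In $v_1$ the parcel arrives a day late, in $v_2$ a week late, and in $v_3$ an express replacement arrives on time. Accordingly, $v_3\prec v_1\prec v_2$.

There are three readings of "normally" for this plan:

- $\mathsf N(a;b)$ yields $v_3$, the most normal result, although it is reached through a mishap.
- $\mathsf Na;\mathsf Nb$ yields $v_1$ and $v_2$, the results when no step goes wrong.
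- $\mathsf N(\mathsf Na;\mathsf Nb)$ yields $v_1$, the most normal result when no step goes wrong.

The last reading is also useful for loops. The depth-2 formula

$$[\mathsf N((\neg\mathsf{done}?;\mathsf Na)^*;\mathsf{done}?)]\,\mathsf{safe}$$

says that if $a$ is repeated until the task is done, and behaves normally each time, then the most normal final states are safe.

## 5. CHARTS

In this section we introduce *charts*, which are labelled trees that describe models. A chart lets only boundedly many normal outcomes be reached across any one edge. It makes every other outcome abnormal by naming a more normal competitor, and it finds that competitor by passing a bounded number up the tree.

Fix a formula $\varphi$ of length $n$ and depth $d$. Take an atom $p_\beta$ for each subformula $\beta$, and let $\Delta$ consist of the definitions

$$p_{\neg\beta}\leftrightarrow\neg p_\beta,\qquad p_{\beta\wedge\beta'}\leftrightarrow p_\beta\wedge p_{\beta'},\qquad p_{\langle\pi\rangle\beta}\leftrightarrow\langle\pi';p_\beta?\rangle\top,$$

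where $\pi'$ is $\pi$ with each outermost test $\delta?$ replaced by $p_\delta?$. Then $\varphi$ is satisfiable if and only if some model makes $\Delta$ true everywhere and $p_\varphi$ true somewhere.

Let $\Pi$ contain the programs in the diamonds of $\Delta$, and every $\sigma$ such that $\mathsf N\sigma$ occurs in one of them. Each $\pi\in\Pi$ is a regular expression over three kinds of *letters*: actions, tests $p?$, and programs $\mathsf N\sigma$ with $\sigma\in\Pi$ and $dp(\sigma)<dp(\pi)$. Fix a nondeterministic word automaton $\mathcal A_\pi$ for this expression. Let $Q$ be the disjoint union of the state sets, which we may take to have size $O(n)$.

We draw trees with the root at the top, and write $s\sqsubseteq t$ if $s$ is $t$ or an ancestor of $t$.

DEFINITION 3. *A thread tree is a tree of positions, partitioned into finite downward paths called threads. The root is a thread by itself. Every other thread has the form $s_0,\dots,s_m$ with $m\ge1$. It is attached at the parent of $s_0$, by an edge called a joint. The position $s_0$ is auxiliary. All non-auxiliary positions are nodes. Every node carries a set of atoms of $\Delta$. Every node but the root also carries an action of $\varphi$ and a set of marks from $\{0,\dots,d-1\}$.*

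The nodes will be the worlds of the model. Let $\hat s$ be the lowest node $\sqsubseteq s$, and let $\mathit{last}(x)$ be the last node of the thread containing $x$. A node $c$ with parent $s$ is a *successor* of $\hat s$, and an *$a$-successor* if it carries $a$. Thanks to auxiliary positions, a node can have infinitely many successors in a tree of bounded degree.

DEFINITION 4. *On a thread $s_0,\dots,s_m$, the set $A(s_i)$ of active nodes is defined as follows. For $i\geq1$, it consists of $s_i$, $s_m$ and, for each mark, the first of $s_i,\dots,s_m$ that carries it, if any. For $i=0$, it is $\{s_m,\hat s_0,\mathit{last}(\hat s_0)\}$. A node $y$ is anchored at a node $x$ if $y=x$ or $y\in A(c)$ for a successor $c$ of $x$.*

The following property is immediate.

> (∗) If $y$ is anchored at $x\neq y$, then the path from $x$ to $y$ passes through zero or more auxiliary positions and then through nodes of a single thread, at each of which $y$ is active. So $y$ is anchored at every node between $x$ and $y$.

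Put $K=(d+3)4^{d+3}|Q|$ and $K_0=192|Q|$. An *input* at a position $s$ is either the symbol *start* or a pair consisting of a child of $s$ and a number less than $K$.

DEFINITION 5. *A chart is a thread tree, with at most $|\Pi|(K+2)$ threads attached at each position, together with:*

- *for each $\pi\in\Pi$, a set $S_\pi$ of pairs $(x,y)$ with $y$ anchored at $x$;*
- *for each non-root position $s$, each $z\in A(s)$ and each $q\in Q$, a table $L_{s,z,q}$ that maps inputs at $s$ to numbers less than $K$, and less than $K_0$ if $s$ is auxiliary;*
- *for each position $s$ and each $\pi\in\Pi$, a table $E_{s,\pi}$ that maps each input at $s$ either to $\hat s$ or to the last node of a thread attached at $s$.*

In a chart, the letter $a$ relates a node to its $a$-successors, $p?$ relates each node carrying $p$ to itself, and $\mathsf N\sigma$ is read as $S_\sigma$. A *$\pi$-run* from $x$ to $y$ is a sequence $(x_0,q_0),\dots,(x_k,q_k)$ with $x_0=x$ and $x_k=y$ that follows an accepting path of $\mathcal A_\pi$ under this reading. Note that each $x_i$ is anchored at $x_{i-1}$. We write $(x,y)\in T_\pi$ if there is such a run.

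The *contact* $ct(x,y)$ is the lowest position $s\sqsubseteq y$ with $\hat s=x$. The *target* of a $\pi$-run from $x$ to $y$ is computed by climbing from $y$ to $ct(x,y)$, beginning with the input *start*:

1. At each position $s$ before the contact, let $i$ be such that $x_{i-1}\sqsubset s\sqsubseteq x_i$. Apply $L_{s,x_i,q_i}$ if $s$ is a node, and $L_{s,x_{i-1},q_{i-1}}$ otherwise. These tables exist by (∗). The result, paired with $s$, is the input at the parent.
2. At the contact $s$, apply $E_{s,\pi}$.

We write $y\gtrdot e$, and call this a *step via $x$*, if $e$ is the target of some $\pi$-run from $x$ to $y$ with $(x,y)\notin S_\pi$. In that case $e$ is anchored at $x$.

DEFINITION 6. *A chart is correct if the following hold for all $\pi\in\Pi$.*

- (C1) $S_\pi\subseteq T_\pi$.
- (C2) *The root carries $p_\varphi$, and $\Delta$ holds at every node $x$ when $\langle\pi\rangle\top$ is read as $T_\pi(x)\ne\emptyset$.*
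- (C3) *The target $e$ of every $\pi$-run from $x$ satisfies $(x,e)\in S_\pi$.*
- (C4) *There is no infinite chain $y_0\gtrdot y_1\gtrdot\cdots$.*
- (C5) *There are no $x,u,v$ with $(x,u)\in S_\pi$, $(x,v)\in T_\pi$ and $u\gtrdot^+v$.*

THEOREM 1. *A formula of $\mathrm{PDL}^{\mathsf N}$ is satisfiable if and only if it has a correct chart.*

PROOF. See Appendix A.2. □

The difficulty lies in (C5). Infinitely many outcomes may have to share one competitor, and by transitivity this creates comparisons that the original model did not have. We must show that none of them defeats an outcome that is meant to stay normal.

## 6. COMPLEXITY

We can now state our main result.

THEOREM 2. *Satisfiability in $\mathrm{PDL}^{\mathsf N}$ is EXPSPACE-complete. For every fixed $d$, it is EXPTIME-complete for formulae of depth at most $d$.*

PROOF. See Appendices A.3 and A.4. □

Correctness of a chart can be checked by a tree automaton whose number of states is polynomial in $n$ and $K$. This alone gives doubly exponential time. The better bound comes from the fact that only polynomially many states ever cross a joint.

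For the lower bound, nesting places many normal outcomes on one path. A world on that path can then record an address through the subset of these outcomes to which it is preferred.

## 7. ADDING CONDITIONALS

For formulae $\alpha,\beta$ of $\mathrm{PDL}^{\mathsf N}$, the conditional $\alpha\mathrel{|\!\sim}\beta$ holds in a model if every minimal $\alpha$-world is a $\beta$-world. A set $\mathcal K$ of conditionals *entails* a conditional if the latter holds in every model of $\mathcal K$. This covers global assumptions and conclusions too, since $\alpha$ is true everywhere exactly when $\neg\alpha\mathrel{|\!\sim}\bot$ holds [2, Lemma 2].

COROLLARY 1. *Entailment from finite sets of conditionals over $\mathrm{PDL}^{\mathsf N}$ is EXPSPACE-complete, and EXPTIME-complete for every fixed bound on the depth.*

PROOF. See Appendix A.5. □

## 8. ADDING CONVERSE OR THE UNIVERSAL PROGRAM

The universal program $U$ is interpreted by $W\times W$, and the converse action $a^-$ by $R_a^{-1}$. PDL stays in EXPTIME with both [12, 18]. This changes when they may occur in the scope of $\mathsf N$.

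THEOREM 3. *Satisfiability is $\Sigma^1_2$-complete for $\mathrm{PDL}^{\mathsf N}$ extended with $U$, with converse actions, or with both. In each case hardness holds for formulae of depth 2.*

PROOF. See Appendix A.6. □

The validities of these extensions therefore do not form a $\Pi^1_1$ set. No effective calculus generates them, even with an $\omega$-rule.

Two effects combine in the proof. Nested minimization over a set of worlds that is accessible from everywhere forces a grid. Well-foundedness of $\prec$ then expresses that a tree drawn on the grid has no infinite branch.

## 9. DISCUSSION AND RELATED WORK

The semantics and the operator $[\mathsf Na]$ are due to Britz and Varzinczak [2], who develop them and their relation to conditionals further in [3]. They have also studied a semantics that orders pairs of worlds [4]. These works concern atomic modalities. Giordano et al. [9] give decision procedures for the propositional KLM logics. We know of no earlier decidability result for minimization over arbitrary regular programs, nested or not.

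The closest work involving iteration is that of Chafik et al. [5]. They apply defeasible modalities to the future in linear time and prove a fragment decidable. Their results and ours are incomparable, because our construction adds successors freely and so does not apply to a fixed time line.

Jaspars and Kameyama [13] combine minimal updates of information states with a preferential operator on formulae. Van Benthem and Liu [1] use dynamic operators to change a preference relation. In our setting the order is fixed, and it selects among the outcomes of programs.

If the order is available as a program, then $\mathsf N\pi$ is $\pi\setminus(\pi;\prec)$. Program intersection is decidable even with converse [10], but that result covers neither this use of difference nor the conditions on $\prec$. Theorems 2 and 3 show that converse is decisive for $\mathsf N$.

Several of our tools are standard. The two-way automata and their path summaries follow Vardi [18], and loops are checked with pairs of states as in Göller et al. [10]. The reductions use tilings [6, 11]. The way we propagate the grid is in the spirit of the $\forall\exists\forall$ encoding of Kahr, Moore and Wang [14].

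## 10. CONCLUSION AND FUTURE WORK

Defeasible modalities can be closed under all regular program operations, and combined with KLM conditionals, without losing decidability. At any fixed nesting depth the complexity is that of PDL. Unbounded nesting raises it to EXPSPACE, and converse or the universal program raises it to the second level of the analytical hierarchy.

We have not treated depth 1 with converse or the universal program, ranked orders, or deterministic actions. A complete axiomatization of $\mathrm{PDL}^{\mathsf N}$ also remains to be found.

## 11. REFERENCES

[1] J. van Benthem and F. Liu. Dynamic logic of preference upgrade. *Journal of Applied Non-Classical Logics*, 17(2):157–182, 2007.

[2] K. Britz and I. Varzinczak. Defeasible modalities. In *Proc. TARK*, 2013.

[3] K. Britz and I. Varzinczak. From KLM-style conditionals to defeasible modalities, and back. *Journal of Applied Non-Classical Logics*, 28(1):92–121, 2018.

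[4] K. Britz and I. Varzinczak. Preferential accessibility and preferred worlds. *Journal of Logic, Language and Information*, 27(2):133–155, 2018.

[5] A. Chafik, F. Cheikh-Alili, J.-F. Condotta, and I. Varzinczak. On the decidability of a fragment of preferential LTL. In *Proc. TIME*, LIPIcs 178, pages 19:1–19:19, 2020.

[6] P. van Emde Boas. The convenience of tilings. In *Complexity, Logic, and Recursion Theory*, pages 331–363. Marcel Dekker, 1997.

[7] E. A. Emerson and C. Jutla. Tree automata, mu-calculus and determinacy. In *Proc. FOCS*, pages 368–377, 1991.

[8] M. Fischer and R. Ladner. Propositional dynamic logic of regular programs. *Journal of Computer and System Sciences*, 18(2):194–211, 1979.

[9] L. Giordano, V. Gliozzi, N. Olivetti, and G. Pozzato. Analytic tableaux calculi for KLM logics of nonmonotonic reasoning. *ACM Transactions on Computational Logic*, 10(3), 2009.

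[10] S. Göller, M. Lohrey, and C. Lutz. PDL with intersection and converse: satisfiability and infinite-state model checking. *Journal of Symbolic Logic*, 74(1):279–314, 2009.

[11] D. Harel. Recurring dominoes: making the highly undecidable highly understandable. *Annals of Discrete Mathematics*, 24:51–72, 1985.

[12] D. Harel, D. Kozen, and J. Tiuryn. *Dynamic Logic*. MIT Press, 2000.

[13] J. Jaspars and M. Kameyama. Discourse preferences in dynamic logic. arXiv:cmp-lg/9707004, 1997.

[14] A. Kahr, E. Moore, and H. Wang. Entscheidungsproblem reduced to the ∀∃∀ case. *Proceedings of the National Academy of Sciences*, 48:365–377, 1962.

[15] S. Kraus, D. Lehmann, and M. Magidor. Nonmonotonic reasoning, preferential models and cumulative logics. *Artificial Intelligence*, 44:167–207, 1990.

[16] N. Piterman. From nondeterministic Büchi and Streett automata to deterministic parity automata. *Logical Methods in Computer Science*, 3(3), 2007.

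[17] H. Rogers. *Theory of Recursive Functions and Effective Computability*. McGraw-Hill, 1967.

[18] M. Vardi. Reasoning about the past with two-way automata. In *Proc. ICALP*, LNCS 1443, pages 628–641, 1998.

# APPENDIX

## A. PROOFS OF MAIN RESULTS

### A.1 Proof of Lemma 1

Suppose the disjunct for $\gamma$ holds at $w$, and let $u\in R_\pi(w)$. Choose $v\preceq u$ minimal in $R_{\pi\cup\rho}(w)$. Since $v$ satisfies $\gamma$, it is not a $\pi$-outcome. Hence it is a $\rho$-outcome and $v\neq u$.

Conversely, under the stated assumptions no $\pi$-outcome is minimal in $R_{\pi\cup\rho}(w)$. So all minimal elements satisfy $\gamma$. □

### A.2 Proof of Theorem 1

**From a chart to a model.** Take the nodes of a correct chart as worlds, with their atoms and $a$-successors. Put $v\prec u$ if $u\gtrdot^+v$. By (C4) this is a well-founded strict partial order.

By (C1) and (C5), $S_\pi(x)\subseteq\min T_\pi(x)$. If $y\in T_\pi(x)\setminus S_\pi(x)$, let $e$ be the target of a $\pi$-run from $x$ to $y$. Then $e\prec y$, and $e\in T_\pi(x)$ by (C3) and (C1). Hence $S_\pi(x)=\min T_\pi(x)$. Induction on depth now gives $T_\pi=R_\pi$ for all $\pi\in\Pi$, so $\varphi$ is satisfiable by (C2).

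**From a model to a chart.** Let $\mathscr P$ make $\Delta$ true everywhere and $p_\varphi$ true at $w_0$. For the rest of the proof, $R$ and $\prec$ refer to $\mathscr P$. Fix a well-order $<$ of $W$ that extends $\prec$. For $q\in Q$, let $R_q(w)$ be the set of worlds reachable from $w$ along a word accepted from $q$.

We build a thread tree together with a map $h$ from its nodes to $W$. Each node $x$ carries the atoms true at $h(x)$, and the root is mapped to $w_0$.

*Values.* For a non-root position $s$, put $r\sim_s r'$ if, for all $z\in A(s)$,

$$r\preceq h(z)\iff r'\preceq h(z)\qquad\text{and}\qquad h(z)\preceq r\iff h(z)\preceq r'.$$

For $z\in A(s)$, $q\in Q$ and $r\in R_q(h(z))$, let $\lambda_{s,z,q}(r)$ be the $<$-least $r'\in R_q(h(z))$ with $r'\sim_s r$. The worlds obtained in this way are the *values* of $s$. There are at most $|A(s)|\,|Q|\,4^{|A(s)|}$ of them. This is at most $K$, and at most $K_0$ if $s$ is auxiliary. The values of $s$ are determined as soon as its thread has been built.

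*Executions.* Let $w'\in R_\pi(w)$. Take an accepting run of $\mathcal A_\pi$ in $\mathscr P$ from $w$ to $w'$. Omit its tests, and recursively replace each $\mathsf N\sigma$-transition by an execution of $\sigma$ between the same two worlds. The resulting path of actions is an *execution* of $\pi$.

Call each replacing path, at any level of the recursion, a *$\sigma$-segment*. If it contains an action, give its last point the mark $dp(\sigma)$. Depth drops strictly under nesting, so distinct segments with the same mark have no edge in common.

*Threads.* Treat each position $s$, once its thread has been built, as follows. Let $x=\hat s$. Consider every $\pi\in\Pi$ and every $r\in R_\pi(h(x))$ which is

- $h(x)$ itself, or
- the $<$-least element of $R_\pi(h(x))$, or
- a value of the next position on the thread of $s$.

Choose $r'\in\min R_\pi(h(x))$ with $r'\preceq r$, and an execution of $\pi$ from $h(x)$ to $r'$. If it contains no action, put $e(s,\pi,r)=x$. Otherwise attach a new thread at $s$ whose nodes copy the points of the execution after the first, with their incoming actions and their marks. Let $h$ send each copy to its original, and let $e(s,\pi,r)$ be the last node. At most $|\Pi|(K+2)$ threads are attached at $s$. The tree is complete after $\omega$ rounds.

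*Normal pairs.* By recursion on depth, put $(x,y)\in S_\pi$ if

$$y\text{ is anchored at }x,\qquad (x,y)\in T_\pi,\qquad h(y)\in\min R_\pi(h(x)).$$

Then (C1) holds, and $h$ maps runs in the chart to runs in $\mathscr P$.

On a thread, the end of a non-empty segment is the first node after its beginning that carries its mark. So the end of every segment is anchored at its beginning. By induction on depth, the two ends of each $\sigma$-segment form a pair in $S_\sigma$. Since the last node of a thread is always active, we also get

$$(\hat s,\,e(s,\pi,r))\in S_\pi.\tag{1}$$

Thus $T_\pi(x)\neq\emptyset$ if and only if $R_\pi(h(x))\ne\emptyset$, which gives (C2).

*Tables.* Number the values of each position. Let the input *start* at $s$ stand for $h(\hat s)$, and let $(c,i)$ stand for the $i$-th value of $c$. Let $L_{s,z,q}$ record $\lambda_{s,z,q}$, and let $E_{s,\pi}$ record $e(s,\pi,\cdot)$. Fill undefined entries arbitrarily.

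Consider a $\pi$-run $(x_i,q_i)_{i\le k}$ from $x$ to $y$. We have $h(y)\in R_{q_k}(h(x_k))$ and $R_{q_i}(h(x_i))\subseteq R_{q_{i-1}}(h(x_{i-1}))$. So, by (∗), every $\lambda$ used in computing the target is defined. The world $r$ that reaches the contact $s$ lies in $R_\pi(h(x))$, and it is either $h(x)$ or a value of the next position on the thread of $s$. The target is therefore $e=e(s,\pi,r)$, and (1) gives (C3). Moreover,

$$h(e)\preceq r\le h(y).\tag{2}$$

**Showing (C4).** Call a step $y\gtrdot e$ via $x$ *anchored* if $y$ is anchored at $x$. In such a step, $y$ is active at every position where a $\lambda$ is applied. The $\sim$-class of $h(y)$ at these positions is a singleton, so $r=h(y)$. Since $(x,y)\in T_\pi\setminus S_\pi$, the world $h(y)$ is not minimal in $R_\pi(h(x))$. Hence $h(e)\prec h(y)$.

Let $\mathit{top}(y)$ be the highest node at which $y$ is anchored. In a step that is not anchored, (∗) gives $\mathit{top}(e)\sqsubseteq x\sqsubset\mathit{top}(y)$. Together with (2), this shows that every step lexicographically decreases the pair

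$$\big(h(y),\ \text{distance from the root to }\mathit{top}(y)\big),$$

where the first component is ordered by $<$. This proves (C4).

**Showing (C5).** A *walk* is a finite sequence of pairs (position, world) built from three kinds of move:

- *stay*, from $(s,r)$ to $(s,r')$, where $r'\preceq r$;
- *up*, from $(s,r)$ to $(\text{parent of }s,\,r')$, where $r'\sim_s r$;
- *down*, from $(\text{parent of }s,\,r)$ to $(s,r)$, where $r\in h[A(s)]$.

Every step $y\gtrdot e$ yields a walk from $(y,h(y))$ to $(e,h(e))$. Go up to the contact, applying the $\lambda$'s, and change to $h(e)$ by a stay move. Then, keeping this world, go up to $e$ or down the thread that ends in $e$, as the case may be.

LEMMA 2. *If a walk leads from $(s,r)$ to $(t,r')$ and $s\sqsubseteq t$, then $r'\preceq r$.*

PROOF. We use induction on the length. The empty walk is trivial, and so is the case in which the first move is a stay move.

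Suppose the first move goes down to $c$, so that $r\in h[A(c)]$. If the walk never returns to $s$, then $c\sqsubseteq t$, and we apply the hypothesis to the rest. Otherwise it first returns by a move from $(c,r_1)$ to $(s,r_2)$. By the hypothesis, $r_1\preceq r$. Since $r_2\sim_c r_1$, also $r_2\preceq r$. Now apply the hypothesis to the remainder.

Suppose the first move goes up, replacing $r$ by $r_1\sim_s r$. The walk must re-enter $s$ by a down move, carrying some $r_2\in h[A(s)]$. The part in between begins and ends at the parent of $s$, so $r_2\preceq r_1$ by the hypothesis. Since $r_1\sim_s r$, we get $r_2\preceq r$. Again apply the hypothesis to the remainder. □

Suppose now that $(x,u)\in S_\pi$, $(x,v)\in T_\pi$ and $u=y_0\gtrdot\dots\gtrdot y_k=v$, with $k\ge1$. Let the step to $y_i$ be via $x_i$, and put $x_0=x$ and $s=ct(x,u)$. By (∗) there is a walk from $(s,h(u))$ to $(u,h(u))$, and hence to every $(y_i,h(y_i))$.

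*We claim that $h(v)\preceq h(u)$.* If $s\sqsubseteq v$, this is Lemma 2. Otherwise, since $x\sqsubseteq v$, there is a least $j$ with $x\sqsubseteq y_j$ and $s\not\sqsubseteq y_j$. Clearly $j\ge1$. Both $x$ and $x_j$ are $\sqsubseteq y_j$, so there are two cases.

- If $x_j\sqsubset x$, then $y_j$ is the last node of a thread that starts from $x_j$ and passes through $x$. So $y_j=\mathit{last}(x)$.
- If $x\sqsubseteq x_j$, then $x\sqsubseteq y_{j-1}$, so $s\sqsubseteq y_{j-1}$ by the choice of $j$. Hence $s\sqsubseteq ct(x_j,y_{j-1})$, and $y_j$ cannot lie on a thread attached at that contact. So $y_j=x_j$. Furthermore $x_j=x$, since otherwise $s\sqsubseteq x_j$.

In both cases $y_j\in\{x,\mathit{last}(x)\}$. By Definition 4, $y_j$ is then active at every position $t$ with $x\sqsubset t\sqsubseteq s$ or $x\sqsubset t\sqsubseteq y_j$.

So the walk from $(s,h(u))$ to $(y_j,h(y_j))$ can be continued up to $x$ and down to $(s,h(y_j))$. Lemma 2 gives $h(y_j)\preceq h(u)$. There is also a walk from $(x,h(y_j))$ down to $(y_j,h(y_j))$ and on to $(v,h(v))$. Lemma 2 gives $h(v)\preceq h(y_j)$, and the claim follows.

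Now $h(v)\in R_\pi(h(x))$, and $h(u)$ is minimal in that set. So $h(v)=h(u)$. By (2), $h$ is constant along the chain, and therefore none of its steps is anchored. For $i<k$, the node $y_i$ is thus anchored at $x_i$ but not at $x_{i+1}$. By (∗),

$$x_k\sqsubset x_{k-1}\sqsubset\dots\sqsubset x_0=x.$$

Let $c$ be the successor of $x_k$ with $c\sqsubseteq x_{k-1}$. Since $x_{k-1}\sqsubseteq y_{k-1}$, the contact of the last step is the parent of $c$. So $v$ is $x_k$, or $v$ lies on a thread attached at that parent by a joint. The edge to $c$ is not a joint, so in either case $c\not\sqsubseteq v$. This contradicts $c\sqsubseteq x\sqsubseteq v$, and (C5) follows. □

### A.3 Proof of Theorem 2: upper bounds

We use three known results.

- Parity games are positionally determined [7].
- A Büchi word automaton with $m$ states can be converted into a deterministic parity automaton with $2^{O(m\log m)}$ states [16].
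- Emptiness of two-way alternating parity tree automata is decidable in time exponential in a polynomial of the number of states and the degree, and polynomial in the size of the alphabet [18].

Our automata are told by which edge they enter a position. This can be simulated at a cost polynomial in the degree. An automaton is *small* if its number of states is polynomial in $n$ and $K$. It is *narrow* if it crosses joints only in states from a set $J$ of size polynomial in $n$. We use the co-Büchi condition: some states are *bad*, and an infinite play is accepting if it visits them only finitely often.

**Coding charts.** For a node $s$, *name* each member of $A(s)$ by the set of reasons for which it is active: being $s$, being last, or being first with a given mark. There are at most $2^{d+2}\le K$ names. An automaton moving up to the preceding node of a thread can update a name, by deleting the first reason and the marks of the node it reaches. The empty name means that the named node is no longer active.

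Store a pair $(x,y)\in S_\pi$ at $x$ if $y=x$. Otherwise store it, under the name of $y$, at the successor of $x$ leading to $y$. Store the tables of a position in its label, indexed by names. At an auxiliary position $s$ only the tables $L_{s,\hat s,q}$ and $E_{s,\pi}$ are needed, and we also repeat there the atoms of $\hat s$ and the pairs $(\hat s,\hat s)$.

The degree and the length of labels are polynomial in $n$ and $K$. A small narrow automaton can check the format, including that threads are finite and, one bit at a time, that the repeated information agrees.

LEMMA 3. *The correct charts are recognized by a small, narrow, two-way alternating co-Büchi automaton, whose transitions are computable in time polynomial in $n$ and $K$.*

PROOF. Call a nondeterministic tree-walking automaton a *walker*. The converses of $S_\pi$ and $T_\pi$ are recognized by walkers that climb the tree, keep track of names, and simulate $\mathcal A_\pi$ backwards. Reversing these walkers gives $S_\pi$ and $T_\pi$.

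To compute targets, the backward walker also carries the current number and the name of its starting node $y$. It guesses when it has reached the contact. There it checks the initial part of the run that stays at $x$, and then follows $E_{s,\pi}$. The name of $y$ tells it whether $(x,y)\in S_\pi$. So $\gtrdot$ has a walker too.

All these walkers are small. On a joint they need no names, and they remember only $\pi$, a state in $Q$, a number less than $K_0$ and a bounded amount of control information. So they are narrow.

Call an accepting run of a walker that ends where it began a *loop*. Condition (C1) requires a loop for each stored pair: go down to the named node and return by a reversed $\pi$-run. Condition (C5) forbids loops for the composition of $\gtrdot^+$, $T_\pi^{-1}$ and $S_\pi$. Conditions (C2) and (C3) require or forbid ordinary accepting runs.

An alternating automaton checks for a run by simulating the walker existentially. It checks for a loop by holding a pair of walker states. It justifies the pair in one of four ways: the states are equal, they are linked by a stationary move, the pair splits into two pairs, or it reduces to a pair at a neighbour by a move out and a move back. All these states are bad, so justifications must be finite. The dual automata, with no bad states, check the negations.

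For (C4), simulate successive $\gtrdot$-steps universally, passing through a bad state whenever a step is completed. Finally, launch the appropriate checks at every position. Only single joint states of walkers, pairs of them and polynomially many control states cross a joint. □

For fixed $d$, $K$ is polynomial in $n$. Theorem 1, Lemma 3 and [18] then give the EXPTIME bound. The general bound follows from the next lemma.

LEMMA 4. *Whether the automaton of Lemma 3 accepts some chart is decidable in space exponential in a polynomial of $n$.*

PROOF. By positional determinacy, a chart is accepted if and only if there is a graph $G$ of configurations with the following properties:

- it contains the initial configuration;
- it is *closed*, that is, it contains one move from each of its existential configurations and all moves from each of its universal ones;
- none of its paths visits bad states infinitely often.

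We subdivide moves across a joint by *ports*, one for each direction and each state in $J$.

*Cutting at joints.* An *interface* of a joint lists the ports that belong to $G$, together with a set of triples $(j,\epsilon,j')$. Such a triple stands for a path that enters by the down-port $j$, stays below the joint, and leaves by the up-port $j'$. The bit $\epsilon$ is 1 if the path visits a bad state.

A *piece* is a labelled thread with its part of $G$, an interface for its top joint, and interfaces for the joints attached to it. The root piece has a special top interface without ports, and contains the initial configuration. The *local graph* of a piece is its part of $G$ with one extra edge for each triple of a lower interface. That edge is bad if $\epsilon=1$. A piece is *sound* if

- its part of $G$ is closed and agrees with the listed ports;
- no cycle of its local graph contains a bad state or edge;
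- its top interface lists all local paths from a down-port to an up-port of the top joint.

The *trace* of a lower joint is the set of triples that describe the local paths from down-ports of the top joint to down-ports of that joint. Interfaces and traces have size polynomial in $n$.

We claim that some chart is accepted if and only if there is a tree of sound pieces, with matching interfaces, satisfying the following *branch condition*: on no final part of an infinite branch can triples from the successive traces be chained so that $\epsilon=1$ infinitely often.

Given an accepted chart and $G$, list exactly the triples that are realized in $G$. Local paths then expand into paths of $G$, so the pieces are sound and the branch condition holds.

Conversely, take such a tree of pieces. By induction on its length, every excursion below a joint is listed in the interface of that joint. Suppose a path visits bad states infinitely often. If it visits some piece infinitely often, take the highest such piece. That piece is finite, so the path yields a bad cycle in its local graph. Otherwise the path eventually follows an infinite branch. Cutting it at its last downward crossing of each joint on that branch contradicts the branch condition. This proves the claim.

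*A game.* A Büchi automaton with $O(|J|)$ states recognizes the sequences of traces that violate the branch condition. So the condition is recognized by a deterministic parity automaton $\mathcal D$ of exponential size.

The *signature* of a piece is $(I,X)$, where $I$ is its top interface and $X$ is the set of pairs (trace, interface) of its lower joints. Consider the following finite parity game, which starts from the special interface of the root. Given an interface $I$ and a state of $\mathcal D$, Builder chooses the signature $(I,X)$ of a sound piece. Spoiler chooses a pair in $X$, and loses if there is none. Then $\mathcal D$ reads the trace, and play continues from the new interface. Builder wins an infinite play if $\mathcal D$ accepts.

The required tree exists exactly when Builder wins, and then she wins positionally. A positional strategy is a table with exponentially many entries, each of exponential size. We guess the table and check that it is winning. It remains to check that each signature in it belongs to a sound piece.

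*Checking a signature.* Guess the piece one position at a time. With each edge of the thread, guess two summaries. One describes the local paths through the part above the edge, including those from and to the top ports. The other describes the local paths through the part below it. A summary records the end states of paths and whether they are bad, so it has exponential size.

Each summary is determined by the adjacent position and the next summary in the same direction. Since the thread is finite, local checks therefore ensure that all summaries are exact. A position and its two surrounding summaries reveal all bad cycles through that position and the traces of its joints. We keep only these data and the set of pairs (trace, interface) seen so far.

The whole procedure uses nondeterministic exponential space, and Savitch's theorem completes the proof. □

### A.4 Proof of Theorem 2: lower bounds

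PDL is EXPTIME-hard [8], which settles the case of fixed depth.

For the general case we use exponential corridor tiling, which is EXPSPACE-complete [6]. An instance consists of tiles with horizontal and vertical compatibility relations, an initial and a final tile, and a number $n$ in unary. The question is whether there is a compatible tiling with finitely many rows of width $2^n$ that begins with the initial tile and ends with the final one.

We lay the cells out along an $a$-path, row after row. Each cell has an $n$-bit address, a tile, and a *claimed* tile for the cell one row earlier. Atoms $\mathsf{own}_1,\dots,\mathsf{own}_m$ code the address and the tile. Atoms $\mathsf{ask}_1,\dots,\mathsf{ask}_m$ code the address and the claimed tile in the same way. Each bit is accompanied by its complement, so inclusion between codes implies equality.

A PDL formula $\chi$ of polynomial size says the following.

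- All $a^*$-reachable worlds carry well-formed codes.
- The initial world has address 0 and the initial tile.
- Each $a$-step increments the address modulo $2^n$ and respects horizontal compatibility within rows.
- The atom $\mathsf{first}$ holds exactly until the address first wraps around.
- Where $\mathsf{first}$ fails, the claimed tile is vertically compatible with the cell's own tile.

Let $\mathsf{zero}$ and $\mathsf{end}$ describe the addresses $0$ and $2^n-1$. Let $\mathsf{fin}$ say that $\mathsf{end}$ holds and the tile is final. To verify the claims, take actions $b,k,g_0,g_1$ and an atom $\mathsf{probe}$, and put

$$\rho_0=a^*;\mathsf{fin}?,\qquad \rho_\ell=\mathsf N\big((\rho_{\ell-1};b)\cup(a^*;\neg\mathsf{own}_\ell?;k)\big);\mathsf{probe}?\quad(1\le\ell\le m).$$

Our formula is $\chi\wedge\langle\rho_m\rangle\top\wedge[a^*]\psi$, where $\psi$ is the conjunction of:

1. $[k]\neg\mathsf{probe}\wedge(\mathsf{zero}\to[g_1]\bot)$;
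2. $\mathsf{ask}_\ell\to\big((a^*;b^\ell)\rhd\top?\big)$, for $1\le\ell\le m$;
3. $\neg\mathsf{first}\to(\top?\rhd g_0)$;
4. $\neg\mathsf{end}\to\big((a;g_0)\rhd g_0\big)\wedge\big((a;g_1)\rhd(g_1\cup k)\big)$;
5. $\mathsf{end}\to\big((a;g_0)\rhd(g_1\cup k)\big)$.

It has polynomial size.

**From a model to a tiling.** Suppose the formula holds at $x_0$. By item 1, no outcome of $\rho_\ell$ comes from the second alternative in its definition. Unfolding $\rho_m$ therefore gives an $a$-path $x_0,\dots,x_M$ ending in $\mathsf{fin}$, followed by a $b$-path $x_M,z_1,\dots,z_m$, with $z_\ell\in R_{\rho_\ell}(x_0)$.

Let $2^n\le j\le M$. By Lemma 1 and items 3 and 4, a $\prec$-descending chain leads from $x_j$ through $g_0$-successors of $x_j,x_{j-1},\dots$, back to the beginning of the row. By items 5 and 4, it continues through $g_1$-successors of cells in the previous row until it meets a $k$-successor. It must meet one, since a cell with address 0 has no $g_1$-successor. So $y\prec x_j$ for a $k$-successor $y$ of some $x_i$ in the previous row.

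If $\mathsf{ask}_\ell$ holds at $x_j$, then item 2 gives $y\prec x_j\prec z_\ell$. By the minimality of $z_\ell$, $\mathsf{own}_\ell$ must hold at $x_i$. Hence the two codes agree. So $i=j-2^n$ and the claim of $x_j$ is true. The path is thus a tiling.

**From a tiling to a model.** Take an $a$-path $x_0,\dots,x_M$ describing the tiling, with true claims outside the first row. Continue it by a $b$-path through new worlds $z_1,\dots,z_m$, and let $\mathsf{probe}$ hold exactly at these.

For $2^n\le j\le M$ and $j-2^n\le i\le j$, add a successor $y_{j,i}$ of $x_i$. It is a $g_0$-successor if $x_i$ is in the row of $x_j$, a $k$-successor if $i=j-2^n$, and a $g_1$-successor otherwise. Let $\prec$ be generated by

$$y_{j,i-1}\prec y_{j,i},\qquad y_{j,j}\prec x_j,\qquad x\prec z_\ell\ \text{ for every cell $x$ satisfying }\mathsf{ask}_\ell .$$

Let $o_1$ hold exactly at the cells, and $o_2$ exactly at the $y_{j,i}$ with $i$ odd. Then $\chi$ and item 1 hold, and items 2–5 hold by Lemma 1.

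A $k$-successor that is more normal than $z_\ell$ has the form $y_{j,j-2^n}$ with $\mathsf{ask}_\ell$ true at $x_j$. Its cell $x_{j-2^n}$ then satisfies $\mathsf{own}_\ell$. By induction, $R_{\rho_\ell}(x_0)=\{z_\ell\}$ for $1\le\ell\le m$. So the formula holds at $x_0$. □

### A.5 Proof of Corollary 1

Let $a_1,\dots,a_l$ be the actions in $\mathcal K$ and the query $\kappa$, and let $g$ be a fresh action. Put $\upsilon=g;(a_1\cup\dots\cup a_l)^*$, and translate $\alpha\mathrel{|\!\sim}\beta$ as $[\mathsf N(\upsilon;\alpha?)]\beta$. Let $\theta$ be the conjunction of the translations of $\mathcal K$ and the negated translation of $\kappa$.

A countermodel to the entailment satisfies $\theta$ once $g$ is interpreted as the universal relation. Conversely, suppose $\theta$ holds at $w$. Then $R_\upsilon(w)$ is non-empty and closed under the $a_i$. Restricting the model to it preserves the truth of formulae over these actions, and so gives a countermodel.

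If the input has depth $d$, then $\theta$ has depth $\max(d,1)$. Theorem 2 gives the upper bounds. The lower bounds hold because $\alpha$ is unsatisfiable exactly when the empty set entails $\alpha\mathrel{|\!\sim}\bot$. □

### A.6 Proof of Theorem 3

**Upper bound.** Expand a model of the formula by a predicate for each subformula and a relation for each subprogram. Take a countable elementary substructure containing a satisfying world. Its order is well-founded. All semantic clauses except that for iteration are first-order. The clause for iteration is preserved too, because each finite power of a relation is first-order definable.

So a formula is satisfiable if and only if there is such an expanded structure on a subset of $\mathbb N$. The semantic clauses are arithmetical and well-foundedness is $\Pi^1_1$. Hence satisfiability is in $\Sigma^1_2$.

**A hard tiling problem.** Let $B\subseteq\mathbb N$ be $\Sigma^1_2$. By the normal form theorem [17, Chapter 16], there are trees $\mathcal T_e^X\subseteq\mathbb N^{<\mathbb N}$, uniformly computable from $e$ and an oracle $X$, such that $e\in B$ if and only if $\mathcal T_e^X$ has no infinite branch for some $X$.

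Enumerate $\mathbb N^{<\mathbb N}$ effectively as $\nu_0,\nu_1,\dots$, with each sequence after its prefixes. Given $e$, consider a nondeterministic Turing machine that starts on a blank tape, runs forever, guesses $X$ bit by bit, and examines the $\nu_j$ in turn. Whenever $\nu_j$ is a child of $\nu_i$ in $\mathcal T_e^X$, it marks cell $i$ with $\mathsf{parent}$ and cell $j$ with $\mathsf{child}$. It erases both marks before going on.

The standard encoding [11] gives a tile set and an origin tile such that the tilings of $\mathbb N^2$ describe the computations of this machine. The point $(i,t)$ shows cell $i$ at time $t$. Row 0 carries no marks.

Say that $(j,t)$ *points back* to $(i,t')$ if $i\le j$, $t'\le t$, both points show $\mathsf{child}$, and $(i,t)$ shows $\mathsf{parent}$. Call a tiling *good* if there is no infinite sequence of points in which each one after the first points back to its predecessor. Such a sequence exists exactly when the displayed tree has an infinite branch. So $e\in B$ if and only if there is a good tiling.

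**The formula.** We first use $U$. Take an atom $\mathsf{grid}$, and for a program $\sigma$ put

$$\mathsf G\sigma:=\mathsf N\big((U;\mathsf{grid}?)\cup\sigma\big);\mathsf{grid}?.$$

Then $v$ is a $\mathsf G\sigma$-outcome of $x$ exactly when $v$ is a minimal $\mathsf{grid}$-world and no $\sigma$-outcome of $x$ is more normal than $v$. With actions $k_1,k_2,k_3$, define

$$\mathsf{east}=\mathsf Gk_1,\qquad\mathsf{diag}=\mathsf Gk_2,\qquad\mathsf{south}=\mathsf Gk_3,$$

$$\mathsf{north}=\mathsf G\big((\mathsf{east};k_2)\cup(\mathsf{diag};k_1)\cup((\mathsf{east};\mathsf{diag})^2;k_3)\big).$$

Writing programs as infix relations, we see that $x\ \mathsf{north}\ v$ holds exactly when $v$ is a minimal $\mathsf{grid}$-world and, for all $z$:

- (a) $x\ \mathsf{east}\ z$ implies $z\ \mathsf{diag}\ v$;
- (b) $x\ \mathsf{diag}\ z$ implies $z\ \mathsf{east}\ v$;
- (c) $x\ (\mathsf{east};\mathsf{diag})^2\ z$ implies $z\ \mathsf{south}\ v$.

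Use an atom for each tile, and read $\mathsf{parent}$ and $\mathsf{child}$ as the disjunctions of the tiles showing these marks. Put

$$\mathsf{back}=\mathsf{child}?;(\mathsf{diag};\mathsf{south})^*;\mathsf{parent}?;\mathsf{south}^*;\mathsf{child}?.$$

Take two more actions $m_1,m_2$. Let $\varphi_e$ say that the current world is a $\mathsf{grid}$-world with the origin tile, and that every $\mathsf{grid}$-world

1. has exactly one tile, compatible with those of its $\mathsf{east}$- and $\mathsf{north}$-outcomes;
2. satisfies $\langle\mathsf{east}\rangle\top\wedge\langle\mathsf{north}\rangle\top\wedge\langle m_1\rangle\top$;
3. satisfies $(\mathsf{back};m_1)\rhd m_2$ and $m_2\rhd m_1$.

This formula has depth 2.

**From a model to a good tiling.** Let $\varphi_e$ hold at $w_{0,0}$. Choose worlds with $w_{i,0}\ \mathsf{east}\ w_{i+1,0}$ and $w_{i,t}\ \mathsf{north}\ w_{i,t+1}$ for all $i,t$.

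If $w_{i,t}\ \mathsf{east}\ w_{i+1,t}$, then (a) gives $w_{i+1,t}\ \mathsf{diag}\ w_{i,t+1}$, and then (b) gives $w_{i,t+1}\ \mathsf{east}\ w_{i+1,t+1}$. By induction on $t$, these relations hold for all $i$ and $t$. So the tiles of the $w_{i,t}$ form a tiling.

By (c), $w_{i,t+2}\ \mathsf{south}\ w_{i,t+1}$. Hence $\mathsf{diag};\mathsf{south}$ leads from $w_{i+1,t}$ to $w_{i,t}$ whenever $t\ge1$. Since row 0 is unmarked, $w_f\ \mathsf{back}\ w_{f'}$ holds whenever a point $f$ points back to $f'$. In that case, by item 3 and Lemma 1, every $m_1$-successor of $w_{f'}$ is less normal than some $m_1$-successor of $w_f$. If the tiling were not good, we would obtain an infinite $\prec$-descending chain.

**From a good tiling to a model.** Take $\mathbb N^2$, with its tiles, as the set of $\mathsf{grid}$-worlds. Give each point $f$ five new successors $k_1f$, $k_2f$, $k_3f$, $m_1f$, $m_2f$, one for each action. Let $\prec$ be generated by

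$$k_1(i,t)\prec(i+1,t),\qquad k_2(i+1,t)\prec(i,t+1),\qquad k_3(i,t+1)\prec(i,t),$$

$$m_1f\prec m_2f,\qquad m_2f\prec m_1f'\ \text{ whenever $f$ points back to $f'$}.$$

The order is well-founded because the tiling is good. The grid points are pairwise incomparable. So $\mathsf{east}$, $\mathsf{diag}$ and $\mathsf{south}$ lead from a grid point exactly to its eastern, north-western and southern neighbour, where these exist.

The northern neighbour satisfies (a)–(c), and it is the only point that satisfies (a). So $\mathsf{north}$ has its intended meaning. Also, $\mathsf{back}$ is exactly the relation of pointing back. Let $o_1$ hold exactly at the worlds $m_2f$. Then items 1 and 2 hold, and item 3 holds by Lemma 1. So $\varphi_e$ is true at the origin.

**Converse in place of $U$.** Take a fresh action $g$. Replace $U$ in $\varphi_e$ by $\upsilon=\big(\bigcup_a(a\cup a^-)\big)^*$, where $a$ ranges over $g$ and the actions of $\varphi_e$. The depth is unchanged.

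A model of $\varphi_e$ satisfies the new formula once $g$ is interpreted as the universal relation. Conversely, suppose the new formula holds at $w$. Restrict the model to $R_\upsilon(w)$. This preserves truth and makes $\upsilon$ universal, so $\varphi_e$ holds at $w$ in the restriction. □
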